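\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\uQ}{\underline{\mathfrak{Q}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite convergence of multicut decomposition with cut selection for quadratic and other nonlinear multistage stochastic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multicut decomposition with cut selection (CuSMuDA) almost surely finds an optimal policy of a multistage stochastic linear program in finitely many iterations. For nonlinear convex costs, the known guarantees for this family of methods are asymptotic or approximate. We extend exact finite convergence to all convex quadratic costs, and to costs with a polynomial conjugate, such as the $3/2$ power. The extension couples the affine cuts through a polynomial that is updated stage by stage. For quadratic costs and $d$ state variables, $d+1$ affine cuts per trial point suffice, with no strict convexity or nondegeneracy assumption. For nondegenerate quadratic problems we also bound the number of iterations. On a $T$-stage inventory problem the method is exact after one iteration, whereas uncoupled affine or quadratic cuts give an exact lower bound only after $2^{T-2}$ cuts.
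\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic programming; Stochastic Dual Dynamic Programming; Cut selection; Quadratic programming; Finite convergence.

\smallskip
\noindent\textbf{AMS subject classifications:} 90C15, 90C20, 90C25.

\section{Introduction}

Multistage stochastic programs usually have too many scenarios to be solved in extensive form. Nested Decomposition (Birge 1985), multicut decomposition (Birge and Louveaux 1988) and Stochastic Dual Dynamic Programming (SDDP) (Pereira and Pinto 1991) replace the recourse functions by maxima of affine cuts; see (F\"ullner and Rebennack 2025) for a review. Cut selection keeps the subproblems small. Level~1 uses the cuts that are highest at some trial point (Pfeiffer et al.\ 2012, de Matos et al.\ 2015), and Limited Memory Level~1 uses only the oldest such cut for each point (Guigues 2017).

For linear programs, almost sure finite convergence of SDDP was proved in (Philpott and Guan 2008). Theorem~1 of (Guigues and Bandarra 2017), see also (Bandarra and Guigues 2021), proves it for CuSMuDA, a multicut method with a family of selectors that includes both strategies above. That paper ends by asking for an extension to nonlinear programs.

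The results available for nonlinear convex programs have a weaker conclusion, even when every cut is kept. Convergence in the limit is shown in (Girardeau et al.\ 2015, Guigues 2016), and for quadratic cuts in (Guigues and Washington 2025). The bounds of (Lan 2022, Zhang and Sun 2022, Forcier and Lecl\`ere 2023, Barros and Guigues 2026, Lecl\`ere 2026) concern an accuracy $\varepsilon>0$ and diverge as $\varepsilon\to0$. Affine cuts can indeed fail to terminate on a quadratic problem in one variable (Remark~\ref{rem:fail}). An exact method for multistage quadratic programs was given in (Louveaux 1980), but it works through the scenario tree with local quadratic pieces, without sampling or cut selection.

Our purpose is to extend the theorem of Guigues and Bandarra to nonlinear costs \emph{without weakening its conclusion}. We obtain the following results.
\begin{itemize}
\item[(A)] With the coupled cuts defined below, CuSMuDA almost surely reaches an optimal policy and an exact lower bound in finitely many iterations (Theorem~\ref{thm:main}). This holds for all convex quadratic costs and all costs with a polynomial conjugate, under the original assumptions on recourse, selectors and sampling. The linear theorem is a special case. An iteration follows one scenario and solves only one-stage problems.
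\item[(B)] For quadratic costs, $d+1$ affine cuts per trial point suffice, where $d$ is the dimension of the state. No smaller number yields a finite family of tight cuts (Remark~\ref{rem:sharp}).
\item[(C)] For nondegenerate quadratic problems, the number of iterations is bounded in terms of the number $N$ of critical regions of the true recourse functions. With a guided choice of scenarios, the method stops with a certificate of optimality after at most $N$ backward passes (Theorem~\ref{thm:cells}).
\end{itemize}
To our knowledge, (A) is the first exact finite convergence theorem for an SDDP-type method with continuous states and nonpolyhedral recourse functions, with or without cut selection.

Several ingredients are classical. Maximizing the dual objective over the convex hull of finitely many dual solutions is the finite generation technique of (Rockafellar and Wets 1986), who obtained a linear rate for strongly quadratic two-stage problems. Obtaining finiteness from vertices is the idea of simplicial decomposition (von Hohenbalken 1977). We use the quadratic dual of (Dorn 1960) and the critical regions of parametric quadratic programming (Louveaux 1980, Bemporad et al.\ 2002). What we add is a way to nest such hulls over the stages without forming the tree, to generate them from a finite family with few vertices per iteration, and to combine them with sampling and selection.

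Section~\ref{sec:pb} states the problem and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:conv} proves the two theorems, and Section~\ref{sec:appl} applies them to portfolio and inventory models.

\section{Problem formulation and assumptions}\label{sec:pb}

Given $x_0$, consider the dynamic programming equations
\begin{equation}\label{dp}
\fQ_t(x,\xi_{tj})=\inf\{f_{tj}(y)+\cQ_{t+1}(y): y\in X_t(x,\xi_{tj})\},\qquad
\cQ_t(x)=\sum_{j=1}^{M_t}p_{tj}\fQ_t(x,\xi_{tj}),
\end{equation}
for $t=1,\dots,T$, where $\cQ_{T+1}\equiv0$, $M_1=1$, and
$$
X_t(x,\xi_{tj})=\{y\in\mathbb R^n: A_{tj}y=z_{tj}(x),\ y\ge0\},\qquad z_{tj}(x)=b_{tj}-B_{tj}x .
$$
A state is \emph{reachable} if it results from $x_0$ by feasible decisions along some scenario. As in the linear theory, we assume:
\begin{itemize}
\item[(H1)] $\xi_2,\dots,\xi_T$ are independent, and $\xi_t$ equals $\xi_{tj}$ with probability $p_{tj}>0$, $j=1,\dots,M_t$.
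\item[(H2)] $X_t(x_{t-1},\xi_{tj})$ is nonempty and bounded for all $t,j$ and all reachable $x_{t-1}$.
\end{itemize}
Let $p_{\min}$ be the smallest probability of a scenario and $d=\max_{t\ge2,j}\operatorname{rank}B_{tj}$. We take each $A_{tj}$ of full row rank. By (H2), deleting dependent rows changes nothing at reachable states. Also by (H2), $A_{tj}y=0$ and $y\ge0$ imply $y=0$. Hence $\|y\|$ is at most a constant times $\|A_{tj}y\|$ for $y\ge0$, and the reachable states are bounded. We fix polytopes $Z_{tj}\subset b_{tj}+\operatorname{range}B_{tj}$ containing $z_{tj}(x_{t-1})$ for all reachable $x_{t-1}$. Their dimension is at most $d$.

The costs have the form
\begin{equation}\label{cost}
f_{tj}(y)=\ip{c_{tj}}{y}+\max_{u\in U_{tj}}\{\ip{u}{D_{tj}y}-\varphi_{tj}(u)\},
\end{equation}
and are all of one of the following two types.
\begin{itemize}
\item[(Q)] \emph{Convex quadratic costs} $f_{tj}(y)=\ip{c_{tj}}y+\frac12\ip{y}{H_{tj}y}$, with $H_{tj}$ symmetric positive semidefinite. Here $U_{tj}=\mathbb R^n$, $D_{tj}=H_{tj}$ and $\varphi_{tj}(u)=\frac12\ip u{H_{tj}u}$.
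\item[(P)] \emph{Costs with a polynomial conjugate}: $U_{tj}$ is a nonempty polytope, and $\varphi_{tj}$ is a polynomial of degree at most $r$ that is convex on $U_{tj}$.
\end{itemize}
Linear costs are of both types. When $(t,j)$ is fixed we omit these indices, and the index $\ell$ refers to $(t+1,\ell)$. Thus $p_\ell=p_{t+1\,\ell}$ and $z_\ell=z_{t+1\,\ell}$. Sums and conditions over $\ell$ are void for $t=T$.

\section{Algorithms}\label{sec:algo}

\subsection{Coupled cuts}

We define dual policies by backward induction. A \emph{dual policy} for $(t,j)$ is a tuple $a=(\lambda,u,(a_\ell)_\ell)$, where $u\in U$, each $a_\ell$ is a dual policy for $(t+1,\ell)$, and the \emph{slack}
\begin{equation}\label{slack}
s(a)=c+D^\top u+\sum_\ell p_\ell\beta(a_\ell)-A^\top\lambda
\end{equation}
is nonnegative. We set
$$
\beta(a)=-B^\top\lambda,\qquad \theta(a)=\ip\lambda b+\sum_\ell p_\ell\theta(a_\ell),\qquad \Phi(a)=\varphi(u)+\sum_\ell p_\ell\Phi(a_\ell),
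$$
$$
L(a,x)=\theta(a)+\ip{\beta(a)}x-\Phi(a).
$$
The dual policies form a convex set, on which $\theta,\beta,s$ are affine and $\Phi$ is convex. Both $L(a,x)$ and $\fQ_t(x,\xi_{tj})$ depend on $x$ only through $z_{tj}(x)$, so we may also view them as functions on $Z_{tj}$.

\begin{lemma}\label{lem:valid}
Let $e(y,u)=f(y)-\ip cy-\ip u{Dy}+\varphi(u)$, which is nonnegative for $u\in U$. For every dual policy $a$ and every $y\in X_t(x,\xi_{tj})$,
\begin{equation}\label{gap}
f(y)+\sum_\ell p_\ell L(a_\ell,y)-L(a,x)=\ip{s(a)}y+e(y,u)\ge0 .
\end{equation}
Consequently $L(a,\cdot)\le\fQ_t(\cdot,\xi_{tj})$. For type (Q), $e(y,u)=\frac12\ip{y-u}{H(y-u)}$.
\end{lemma}

\begin{proof}
Since $b-Bx=Ay$, the left side of \eqref{gap} is $f(y)+\varphi(u)+\ip{\sum_\ell p_\ell\beta(a_\ell)-A^\top\lambda}{y}$. Substituting \eqref{slack} gives the identity. The bound on $L$ follows by backward induction and minimization over $y$. The last formula is a direct expansion.
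\end{proof}

A dual policy has components at every node of a subtree, and the algorithm never writes one out. It stores \emph{atoms}. An atom for $(t,j)$ is a record $(\lambda,u,\mu)$, where each $\mu_\ell$ is a probability vector on finitely many atoms for $(t+1,\ell)$. It stands for the tuple $(\lambda,u,(\bar a_\ell)_\ell)$ with $\bar a_\ell=\sum_a\mu_{\ell a}a$, which must be a dual policy. Missing weights count as zero, and identical records are stored once.

A \emph{block} $\cB$ is a nonempty finite set of atoms for the same $(t,j)$. With $\Delta(\cB)$ the set of probability vectors on $\cB$, its \emph{coupled cut} is
\begin{equation}\label{cut}
\cC_{\cB}(x)=\max_{\alpha\in\Delta(\cB)}\Big\{\sum_{a\in\cB}\alpha_a\big(\theta(a)+\ip{\beta(a)}x\big)-\Phi_{tj}[\alpha]\Big\},\qquad
\Phi_{tj}[\alpha]:=\Phi\Big(\sum_a\alpha_aa\Big).
\end{equation}
This function is convex and increases with $\cB$. It lies above the affine cuts $L(a,\cdot)$, $a\in\cB$, and below $\fQ_t(\cdot,\xi_{tj})$ by Lemma~\ref{lem:valid}.

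The coupling term can be computed from the next stage alone. Writing $a=(\lambda^a,u^a,\mu^a)$, we have
\begin{equation}\label{rec}
\Phi_{tj}[\alpha]=\varphi\Big(\sum_a\alpha_au^a\Big)+\sum_\ell p_\ell\,\Phi_{t+1\,\ell}\Big[\sum_a\alpha_a\mu^a_\ell\Big].
\end{equation}
The substitutions in \eqref{rec} are linear, so \emph{the degree does not grow with the number of stages}. For type (P), $\Phi_{tj}$ is a polynomial of degree at most $r$ with one variable per stored atom, and we store its coefficients. For type (Q), $\Phi_{tj}[\alpha]=\frac12\ip\alpha{G_{tj}\alpha}$, where the positive semidefinite Gram matrices satisfy
\begin{equation}\label{gram}
(G_{tj})_{aa'}=\ip{u^a}{Hu^{a'}}+\sum_\ell p_\ell\ip{\mu_\ell^a}{G_\ell\,\mu_\ell^{a'}} .
\end{equation}
In that case $-\frac12\ip\alpha{G\alpha}=\min_\nu\{\frac12\ip\nu{G\nu}-\ip\alpha{G\nu}\}$, and the minimax theorem gives
$$
\cC_\cB(x)=\min_{g,\nu}\big\{g+\tfrac12\ip\nu{G\nu}: g\ge\theta(a)+\ip{\beta(a)}x-(G\nu)_a,\ a\in\cB\big\},
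$$
with $G$ restricted to $\cB$. For type (Q) the subproblems below are therefore convex quadratic programs.

\subsection{Multicut decomposition with coupled cuts and cut selection}

After iteration $k$, a block $\cA_{tj}^k$ of selected atoms defines the models
$$
\fQ^k_t(\cdot,\xi_{tj})=\cC_{\cA_{tj}^k},\qquad \cQ_t^k=\sum_jp_{tj}\fQ_t^k(\cdot,\xi_{tj}),\qquad \cQ^k_{T+1}\equiv0,
$$
and the subproblems
\begin{equation}\label{sub}
\uQ_t^k(x,\xi_{tj})=\min\{f_{tj}(y)+\cQ^k_{t+1}(y):y\in X_t(x,\xi_{tj})\}.
\end{equation}
The selectors are those of (Guigues and Bandarra 2017). They are nonempty sets $\cS_{tj}(m)\subset\{1,\dots,m\}$ such that:
\begin{itemize}
\item[(H3)] $\cS_{tj}(m)\subset\cS_{tj}(m+1)$ for all $t,j$ and $m\ge1$.
\end{itemize}
Level~1 is $\cS_{tj}(m)=\{1,\dots,m\}$, and Limited Memory Level~1 is $\cS_{tj}(m)=\{1\}$.

\medskip
\noindent\textbf{Step 1: Initialization.} Start with no atoms and $k=1$.

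\smallskip
\noindent\textbf{Step 2: Forward pass.} Draw a scenario $\xi^k$ and put $x_0^k=x_0$. For $t=1,\dots,T$, let $x_t^k$ attain $\uQ_t^{k-1}(x_{t-1}^k,\xi_t^k)$. For $k=1$, take any feasible decisions instead.

\smallskip
\noindent\textbf{Step 3: Backward pass.} For $t=T,\dots,2$ and each $j$, use one of the rules of Subsection~\ref{sec:rules} to compute a block $\cB_{tj}^k$ whose cut $\cC_{tj}^k$ is \emph{tight}:
\begin{equation}\label{tight}
\cC_{tj}^k(x_{t-1}^k)\ge\uQ_t^k(x_{t-1}^k,\xi_{tj}).
\end{equation}
For $i\le k$, let $I_{tj}^{ik}$ be the increasing list of the indices $m\le k$ that maximize $\cC_{tj}^m(x_{t-1}^i)$. Select from each list the entries whose positions lie in $\cS_{tj}(|I_{tj}^{ik}|)$. Let $\cA_{tj}^k$ be the union of the blocks $\cB^m_{tj}$ over all selected $m$.

\smallskip
\noindent\textbf{Step 4.} Increase $k$ by one and return to Step 2.

\medskip
Some highest cut at $x_{t-1}^k$ is always selected, so
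\begin{equation}\label{keep}
\fQ_t^k(x_{t-1}^k,\xi_{tj})\ge\uQ_t^k(x_{t-1}^k,\xi_{tj}).
\end{equation}
The choices left open may be any functions of the samples drawn so far, provided $x_t^k$ does not depend on $\xi_{t+1}^k,\dots,\xi_T^k$. For $k\ge2$, Step~2 thus applies a policy $\pi^k$ determined by the first $k-1$ iterations. Let $J^k$ be its expected cost, and let $\underline J^k=\uQ_1^{k-1}(x_0,\xi_1)$ be the lower bound. Then $\underline J^k\le\cQ_1(x_0)\le J^k$.

\subsection{Computation of the blocks}\label{sec:rules}

Fix $t,j,k$. Put $x=x_{t-1}^k$, $z=z_{tj}(x)$ and $\cA_\ell=\cA_{t+1\,\ell}^k$. Let $\cP$ be the polyhedron of all records $(\lambda,u,\mu)$ with $u\in U$, $\mu_\ell\in\Delta(\cA_\ell)$ and slack $s\ge0$. By \eqref{gap},
\begin{equation}\label{weak}
L(a,\cdot)\le\uQ_t^k(\cdot,\xi_{tj})\qquad\text{for all }a\in\cP .
\end{equation}
For type (Q), let $\cK$ be the polyhedron of all $v=(y,\lambda,\mu,g)$ such that
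$$
\begin{gathered}
Ay\in Z,\qquad y\ge0,\qquad a(v):=(\lambda,y,\mu)\in\cP,\\
\rho_{\ell a}:=g_\ell-\theta(a)-\ip{\beta(a)}y+(G_\ell\mu_\ell)_a\ge0\qquad\text{for all $\ell$ and }a\in\cA_\ell .
\end{gathered}
$$
Call $v\in\cK$ \emph{complementary} if $\ip sy=0$ and $\ip{\mu_\ell}{\rho_\ell}=0$ for all $\ell$. The conditions $\rho_\ell\ge0$ and $\ip{\mu_\ell}{\rho_\ell}=0$ say that $\mu_\ell$ attains the maximum defining $\cC_{\cA_\ell}(y)$, with multiplier $g_\ell$.

Neither polyhedron depends on the trial point. Since $A$ has full row rank, $\cK$ contains no line, and neither does $\cP$ for type (P).

\begin{lemma}\label{lem:dual}
\emph{(i)} Some $a\in\cP$ satisfies $L(a,x)=\uQ_t^k(x,\xi_{tj})$. For type (Q), some complementary point has $Ay=z$.

\emph{(ii)} If $v$ is complementary and $Ay=z_{tj}(x')$, then $y$ solves \eqref{sub} at $x'$ and $L(a(v),x')=\uQ_t^k(x',\xi_{tj})$.
\end{lemma}

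\begin{proof}
(i) Let $X=X_t(x,\xi_{tj})$, which is nonempty and compact. For type (Q), restrict $u$ to $X$. This does not change \eqref{cost} for $y\in X$, since $u=y$ is a maximizer. The function
$$
\ip cy+\ip u{Dy}-\varphi(u)+\sum_\ell p_\ell L(\bar a_\ell,y)
$$
is continuous, affine in $y$ and concave in $(u,\mu)$ on a product of compact convex sets. It therefore has a saddle point $(y;u,\mu)$. Maximality gives $e(y,u)=0$ and $L(\bar a_\ell,y)=\cC_{\cA_\ell}(y)$. Minimality and linear programming duality give $\lambda$ with $s\ge0$ and $\ip sy=0$. For $a=(\lambda,u,\mu)$, identity \eqref{gap} now reads $L(a,x)=f(y)+\cQ_{t+1}^k(y)$, and \eqref{weak} gives the claim. For type (Q), $e(y,u)=0$ means $Hu=Hy$. We can thus replace $u$ by $y$, which yields a complementary point.

(ii) Again \eqref{gap} gives $L(a(v),x')=f(y)+\cQ_{t+1}^k(y)$, and \eqref{weak} applies.
\end{proof}

\noindent\textbf{Rule Q} (type (Q)). Choose vertices $v_0,\dots,v_m$ of a face of $\cK$ that consists of complementary points, with $z\in\operatorname{conv}\{Ay_0,\dots,Ay_m\}$. Return $\{a(v_0),\dots,a(v_m)\}$.

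\smallskip
\noindent\textbf{Rule P} (type (P)). Return a tight block made of stored atoms and at most two new atoms from $\cP$. If there are new atoms, one of them must be a vertex of $\cP$.

\begin{lemma}\label{lem:rules}
Both rules can always be carried out, and Rule Q can be carried out with at most $d+1$ atoms. A cut given by Rule Q equals $\uQ_t^k(\cdot,\xi_{tj})$ on $\operatorname{conv}\{Ay_0,\dots,Ay_m\}$; in particular it is tight.
\end{lemma}

\begin{proof}
\emph{Rule Q.} Take a complementary $v$ with $Ay=z$, and let $F$ be the smallest face of $\cK$ containing it. Every inequality active at $v$ is active on $F$, so all points of $F$ are complementary. Write $v$ as a convex combination of vertices of $F$ plus a recession direction. That direction leaves $Ay$ unchanged because $Z$ is bounded. So $z$ lies in the convex hull of the images of these vertices. As $\dim Z\le d$, Carath\'eodory's theorem shows that $d+1$ of them suffice.

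For any output of the rule, each convex combination $\bar v=\sum_i\alpha_iv_i$ is complementary, and $a(\bar v)=\sum_i\alpha_ia(v_i)$. Lemma~\ref{lem:dual}(ii) and \eqref{weak} give the stated equality at $\sum_i\alpha_iAy_i$.

\emph{Rule P.} Write the record of Lemma~\ref{lem:dual}(i) as $a^*+(\lambda',0,0)$, where $a^*$ is a convex combination of vertices of $\cP$ and $A^\top\lambda'\le0$. For feasible $y$ we have $\ip{\lambda'}z=\ip{A^\top\lambda'}y\le0$, so $L(a^*,x)\ge\uQ_t^k(x,\xi_{tj})$. If all these vertices are stored, return them. Otherwise return $a^*$ together with one that is not.
\end{proof}

These decompositions do not require enumerating vertices. One finds a vertex of the smallest face containing the point, moves the point away from it until a smaller face is reached, and repeats. If no smaller face is reached, the remainder is a recession direction. With the blocks of Lemma~\ref{lem:rules}, each $(t,j)$ has at most $(d+1)k$ or $2k$ atoms after $k$ iterations. For fixed $r$, the number and dimensions of the problems solved in iteration $k$ are thus polynomial in $k$, $T$ and the size of the one-stage data.

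\section{Convergence analysis}\label{sec:conv}

\subsection{Finite convergence}

We assume the usual sampling scheme:
\begin{itemize}
\item[(H4)] The scenarios $\xi^1,\xi^2,\dots$ are independent copies of $(\xi_1,\dots,\xi_T)$.
\end{itemize}
Call an iteration $k\ge2$ \emph{quiet} if, for all $(t,j)$, the block $\cB_{tj}^k$ repeats an earlier block and $\cA_{tj}^k=\cA_{tj}^{k-1}$.

\begin{lemma}\label{lem:finite}
Let (H1)--(H3) hold. There is a finite $\kappa$, depending only on the data, such that every run has at most $\kappa$ iterations that are not quiet.
\end{lemma}

\begin{proof}
\textbf{a.} We bound the number of atoms stored at stage $t$ by a constant $n_t$, starting from $n_{T+1}=0$. During a run, the family $(\cA_\ell)_\ell$ takes at most $2^{n_{t+1}}$ values. For each value and each $j$, the polyhedron used by the rule is fixed. It is described by equations and at most $h+2n_{t+1}$ inequalities, where $h$ depends only on the data, so it has at most $2^{h+2n_{t+1}}$ vertices. Thus at most $M_t2^{h+3n_{t+1}}$ atoms of stage $t$ come from vertices. Any other atom is stored by Rule P together with a new vertex. We can therefore take $n_t=2M_t2^{h+3n_{t+1}}$.

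\textbf{b.} Fix $(t,j)$. By \textbf{a}, at most $2^{n_t}$ iterations produce a new block. Suppose iteration $k$ repeats a block. For each $i<k$ the highest value at $x_{t-1}^i$ is then unchanged, so $I_{tj}^{ik}$ is $I_{tj}^{i,k-1}$, possibly with $k$ appended. By (H3), every index selected at iteration $k-1$ stays selected. Hence $\cA_{tj}^k\supset\cA_{tj}^{k-1}$. It follows that $\cA_{tj}^k$ changes at most $n_t$ times in any stretch of iterations with no new block. The lemma holds with $\kappa=\sum_{t=2}^TM_t2^{n_t}(n_t+1)$.
\end{proof}

The argument does not need the set of trial points to be finite, so the forward pass may return any optimal solution.

\begin{theorem}\label{thm:main}
Let (H1)--(H4) hold. Use Rule Q for costs of type (Q), or Rule P for costs of type (P). Almost surely there is a finite $k_0$ such that every iteration $k\ge k_0$ is quiet, the policy $\pi^k$ is optimal, and $\underline J^k=\cQ_1(x_0)$. Moreover,
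$$
\mathbb E\,\#\{k\ge2:J^k>\underline J^k\}\le\kappa/p_{\min}.
$$
\end{theorem}

\begin{proof}
Fix $k\ge2$ and condition on the first $k-1$ iterations. Let $x_t$ be the decisions of $\pi^k$ along a random scenario. The cost paid at stage $t$ is $\uQ_t^{k-1}(x_{t-1},\xi_t)-\cQ_{t+1}^{k-1}(x_t)$. Summing over $t$ and using (H1), we get
\begin{equation}\label{tele}
J^k-\underline J^k=\sum_{t=2}^T\mathbb E\big[\uQ_t^{k-1}(x_{t-1},\xi_t)-\fQ_t^{k-1}(x_{t-1},\xi_t)\big].
\end{equation}
This is the gap identity used in (Efroni et al.\ 2019, Lecl\`ere 2026).

Suppose $J^k>\underline J^k$. Then the bracket in \eqref{tele} is positive for some $t$ and some scenario. By (H4), iteration $k$ draws that scenario with conditional probability at least $p_{\min}$. If it does, the iteration is not quiet. Otherwise the models with indices $k$ and $k-1$ would agree, and \eqref{keep} would make the bracket nonpositive. Therefore
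$$
\mathbb P(\text{iteration $k$ is not quiet})\ge p_{\min}\,\mathbb P(J^k>\underline J^k).
$$
Summing over $k$ and applying Lemma~\ref{lem:finite} gives the bound on the expectation. So almost surely all but finitely many iterations are quiet and satisfy $J^k=\underline J^k$. Since $\underline J^k\le\cQ_1(x_0)\le J^k$, the theorem follows.
\end{proof}

\begin{remark}[The linear case]
Linear costs are of type (P) with $U=\{0\}$ and $\varphi=0$, and \eqref{cut} is then a maximum of affine cuts. The original CuSMuDA takes one optimal extreme point of the dual subproblem. Such a point cannot give positive weight to two copies of one atom, so after merging copies and rescaling the weights it is a vertex of $\cP$. This is an instance of Rule P. Theorem~\ref{thm:main} thus contains Theorem~1 of (Guigues and Bandarra 2017), whose extreme point hypothesis is stated in their Lemma~1.
\end{remark}

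\begin{remark}[Affine cuts do not suffice]\label{rem:fail}
Take $T=2$, a first decision $x\in[0,1]$ with no cost, and $\cQ_2(x)=\frac12(x-\frac13)^2$. Use tangents as cuts and start at $x=1$. Tangents at two points meet above their midpoint, and no tangent at a dyadic point is horizontal. By induction, every trial point is dyadic, whatever the selection. The optimal decision $\frac13$ is never reached.
\end{remark}

\begin{remark}[The number $d+1$]\label{rem:sharp}
Let $T=2$ and $\cQ_2(x)=\frac12\|x\|^2$ on $[0,1]^d$. If $\cC_\cB$ is tight at an interior point $x$, the maximizing mixture supports $\cQ_2$ there. Hence $x\in\operatorname{conv}\{\beta(a):a\in\cB\}$. For $|\cB|\le d$ this set has measure zero. No finite family of blocks with at most $d$ atoms can therefore provide a tight cut at every state.
\end{remark}

\subsection{An iteration bound for nondegenerate quadratic problems}

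The constant $\kappa$ above is a tower of exponentials. We now replace it by a quantity attached to the true recourse functions. For $z\in Z_{tj}$, the \emph{subtree problem} is the extensive form of stages $t,\dots,T$ with first constraint $A_{tj}y=z$. We assume:
\begin{itemize}
\item[(H5)] The costs are of type (Q), and each $H_{tj}$ is positive definite on $\ker A_{tj}$. For $t\ge2$ and $z\in Z_{tj}$, the subtree problem is feasible and has unique Lagrange multipliers. Its optimal first decision $y^*(z)$ satisfies $z_\ell(y^*(z))\in Z_{t+1\,\ell}$ for all $\ell$.
\end{itemize}
By strict convexity, the subtree problems and the subproblems \eqref{sub} have unique solutions. We divide the multipliers at each node by the conditional probability of the node.

Call a dual policy, cut or model \emph{exact} at $z$ if its value there is the true value. Sum \eqref{gap} over the subtree, along the optimal decisions and with the node probabilities as weights. A dual policy is then exact if and only if $Hu=Hy^*$ and $\ip s{y^*}=0$ at every node. In that case the optimal decisions and the $\lambda$'s satisfy the optimality conditions of the subtree problem. So (H5) gives:
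\begin{itemize}
\item[(E)] A dual policy is exact at $z$ if and only if, at every node, $\lambda$ is the optimal multiplier and $Hu=Hy^*$. Its slacks are then the optimal slacks.
\end{itemize}

The \emph{pattern} of $(y,s)$ records which components of $y$ and $s$ vanish and which inequalities describing $Z$ are active at $Ay$. Two points of $Z_{tj}$ are in the same \emph{cell}, or critical region, if their optimal decisions and slacks have the same pattern at every node. Let $N$ be the total number of cells over all $t\ge2$ and $j$.

As $z$ ranges over a cell, $z_\ell(y^*(z))$ stays in one cell of $(t+1,\ell)$, which we call a \emph{successor}. If $z$ and $z'$ are in the same cell, the segment joining their primal-dual solutions can be extended slightly at both ends without changing any pattern or violating the optimality conditions. Thus cells are convex and relatively open, and the primal-dual solution is affine on each cell.

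\smallskip
\noindent\textbf{Region rule.} Let $F$ be the smallest face of $\cK$ containing all complementary points with $Ay=z$. Apply Rule Q with one vertex of $F$ above each vertex of the polytope $R=\{Ay:v\in F\}$.

\smallskip
To see that this is allowed, note that any $v,v'\in\cK$ with $Ay=Ay'$ satisfy
$$
\ip{y-y'}{s-s'}+\sum_\ell p_\ell\ip{\mu_\ell-\mu'_\ell}{\rho_\ell-\rho'_\ell}
=\ip{y-y'}{H(y-y')}+\sum_\ell p_\ell\ip{\mu_\ell-\mu'_\ell}{G_\ell(\mu_\ell-\mu'_\ell)}\ge0 .
$$
If both points are complementary, this forces $\ip y{s'}=\ip{y'}s=0$ and $\ip{\mu_\ell}{\rho'_\ell}=\ip{\mu'_\ell}{\rho_\ell}=0$. So one member of each pair $(y_i,s_i)$ or $(\mu_{\ell a},\rho_{\ell a})$ vanishes at all complementary points above $z$, and hence on $F$. Thus $F$ consists of complementary points. For $d=1$ the block has at most two atoms; for $d>1$ it may have more than $d+1$.

The algorithm also keeps, for each $(t,j)$, a list of \emph{registered} sets, initially empty. In the backward pass, take a complementary $v$ with $Ay=z$. If each $z_\ell(y)$ lies in a registered set $\sigma_\ell$, register
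\begin{equation}\label{reg}
\sigma=\{Ay': v'\in F,\ (y',s')\text{ has the pattern of }(y,s),\ z_\ell(y')\in\sigma_\ell\text{ for all }\ell\}.
\end{equation}

\begin{lemma}\label{lem:cells}
Let (H1), (H2) and (H5) hold, and use the region rule with Level~1. The set \eqref{reg} is the cell of $z$, its successors are the $\sigma_\ell$, and both the new cut and all later models for $(t,j)$ are exact on it. Moreover, once the successors of the cell of a point $\zeta$ are registered, the subproblem at $\zeta$ has the solution $y^*(\zeta)$.
\end{lemma}

\begin{proof}
We use induction on the order of registration. We may thus assume that each $\sigma_\ell$ is a cell on which $\cC_{\cA_\ell}$ is exact.

\textbf{a.} Let $v'$ be complementary with $z_\ell(y')\in\sigma_\ell$ for all $\ell$. By Lemma~\ref{lem:dual}(ii), both $a(v')$ and the subproblem have value $f(y')+\cQ_{t+1}(y')$ at $Ay'$. This is at least the true value, so it equals the true value by Lemma~\ref{lem:valid}. Hence $y'=y^*(Ay')$, and $s'$ is the optimal slack by (E).

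Apply this to $v$ and to the points in \eqref{reg}. It shows that $\sigma$ is contained in the cell of $z$, whose successors are the $\sigma_\ell$. Since $\sigma\subset R$, Lemma~\ref{lem:rules} shows that the new cut is exact on $\sigma$. As $z\in\sigma$, no cut can exceed it at its own trial point. Level~1 therefore selects it forever.

\textbf{b.} Let $\zeta$ lie in a cell with successors $\sigma_\ell$. Define $v(\zeta)$ as follows. Take $y=y^*(\zeta)$ and the optimal multiplier $\lambda$ of the first node. Let $\mu_\ell$ attain $\cC_{\cA_\ell}(y)$, with multiplier $g_\ell$. The mixtures $\bar a_\ell$ are exact, so by (E) they carry the optimal multipliers. The slack of $v(\zeta)$ is therefore the optimal slack, and $v(\zeta)$ is a complementary point of $\cK$. Lemma~\ref{lem:dual}(ii) gives the last assertion.

\textbf{c.} Let $z'$ be in the cell of $z$. For small $\varepsilon>0$, so is $z''=z+\varepsilon(z-z')$. Put
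$$
\bar v=\frac{\varepsilon\,v(z')+v(z'')}{1+\varepsilon}\in\cK,
$$
so that $A\bar y=z$. The primal-dual solution is affine on the cell. Hence $\bar y$ and $\bar s$ are the optimal decision and slack at $z$, and $\ip{\bar s}{\bar y}=0$. For the same reason, (E) shows that the mixtures $\bar a_\ell$ of $\bar v$ are exact at $z_\ell(\bar y)$.

At every point of $\cK$ we have
$$
\ip{\mu_\ell}{\rho_\ell}=g_\ell-\big[L(\bar a_\ell,y)-\Phi(\bar a_\ell)\big].
$$
For an exact mixture, $L$ is the optimal expected cost of the subtree, and by (E), $\Phi$ is the quadratic part of that cost. The bracket is then the linear part, which is affine on the cell. The right side vanishes at $v(z')$ and $v(z'')$, so it vanishes at $\bar v$.

Thus $\bar v$ is complementary, and $\bar v\in F$. Since $F$ is a face, $v(z')\in F$. The point $v(z')$ satisfies the other conditions of \eqref{reg}, so $z'\in\sigma$.
\end{proof}

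Call a realization $j$ \emph{open} at $x_{t-1}$ if $z_{tj}(x_{t-1})$ lies in no set registered for $(t,j)$.

\begin{theorem}\label{thm:cells}
Let (H1), (H2) and (H5) hold, and use the region rule with Level~1.
\begin{itemize}
\item[(i)] Under (H4), $\mathbb E\,\#\{k\ge2:J^k>\underline J^k\}\le N/p_{\min}$.
\item[(ii)] Suppose instead that the forward pass chooses an open realization whenever there is one, and that the algorithm stops when none is open at $x_1^k$. Then it stops after at most $N$ backward passes, with $\pi^k$ optimal and $\underline J^k=\cQ_1(x_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
If no realization is open at $x_t^k$, the model $\cQ_{t+1}^{k-1}\le\cQ_{t+1}$ is exact at $x_t^k$. So $x_t^k$ is optimal in \eqref{dp}, and its subproblem has the true value. When this happens for $t=1$, we get $\underline J^k=\cQ_1(x_0)$. Lemma~\ref{lem:cells}, applied stage after stage, then shows that all later decisions of $\pi^k$ are optimal.

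Otherwise, consider the scenario chosen in (ii). Let $t$ be the last stage at which it takes an open realization $j$, and put $z=z_{tj}(x_{t-1}^k)$. If $t<T$, no realization is open at $x_t^k$. Then $x_t^k=y^*(z)$, and the successors of the cell of $z$ are registered. If $t=T$, there are no successors. In both cases Lemma~\ref{lem:cells} shows that the backward pass finds $y^*(z)$ and registers the cell of $z$, which is new. This can happen at most $N$ times, which proves (ii).

Under (H4), that scenario is drawn with conditional probability at least $p_{\min}$. So each iteration with $J^k>\underline J^k$ registers a new cell with at least this probability. Summing over $k$ gives (i).
\end{proof}

\section{Application to portfolio selection and inventory management}\label{sec:appl}

\subsection{Portfolio selection}

Consider a self-financing portfolio with nonnegative holdings and cash, sales limited to holdings, proportional transaction costs below one, and positive gross returns satisfying (H1). Trades are bounded and selling all risky assets is feasible, so (H2) holds. A linear model of this kind is studied in (Guigues and Bandarra 2017).

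Theorem~\ref{thm:main} allows us to add convex quadratic penalties on holdings or trades to the objective. It also allows the market impact charge $\gamma y^{3/2}$ on a trade $y\in[0,\bar y]$, a power law used in (Guigues et al.\ 2017). Indeed, for $\gamma>0$,
$$
\gamma y^{3/2}=\max\Big\{uy-\frac{4u^3}{27\gamma^2}:\ 0\le u\le\tfrac32\gamma\sqrt{\bar y}\Big\},
$$
with maximizer $u=\frac32\gamma\sqrt y$. This cost is of type (P) with $r=3$. The charge must enter the objective, because we require linear constraints.

\subsection{Inventory management}

The next example shows that coupling can save exponentially many cuts. Let $T\ge3$. The backlog $w_t\ge0$ and the production $q_t\ge0$ satisfy
$$
w_t+q_t=w_{t-1}+\xi_t,\qquad w_0=1 .
$$
The demands are $\xi_1=2$, $\xi_T=1$, and independent and uniform on $\{1,3\}$ for $1<t<T$. The cost is $\frac12(w_t-1)^2+\frac12(q_t-2)^2$ for $t<T$, and $\frac12(w_T-2)^2+q_T$ at the last stage. Up to additive constants these costs are of type (Q), and $d=1$. We take $Z_{tj}=[1,3t]$.

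For comparison, call a method a \emph{polynomial cut method of degree $r\ge2$} if the approximations $W_t$ of $\cQ_t$ formed from all its cuts satisfy three conditions:
\begin{itemize}
\item $W_T$ is the maximum of cuts that are polynomials in $w$ of degree at most $r$;
\item $W_t\le\mathbb E[\min_{X_t}(f_t+W_{t+1})]$ at reachable states, with $W_{T+1}=0$;
\item the lower bound of the method is at most $\min_{X_1}(f_1+W_2)$.
\end{itemize}
This covers single cut and multicut SDDP with affine or quadratic cuts, under any sampling and any selection.

\begin{proposition}
\emph{(i)} Use the region rule with any selectors satisfying (H3), and let the first forward pass minimize the stage costs. Every block has at most two atoms, and $J^k=\underline J^k$ for all $k\ge2$.

\emph{(ii)} A polynomial cut method of degree $r$ needs at least $2^{T-1}/r$ cuts for $\cQ_T$ to obtain an exact lower bound.
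\end{proposition}

\begin{proof}
Direct minimization gives $\cQ_T(w)=\frac12(w-1)^2$ on $[0,2]$ and $\cQ_T(w)=w-\frac32$ for $w\ge2$. Suppose that $\cQ_{t+1}(w)=\frac12\gamma_{t+1}(w-1)^2+\text{const}$ on $[0,2]$, with $\gamma_{t+1}>0$. For $w_{t-1}\in[0,2]$, the stage $t$ objective is stationary at
\begin{equation}\label{dyn}
w_t-1=\frac{(w_{t-1}-1)+(\xi_t-2)}{2+\gamma_{t+1}},\qquad q_t-2=(1+\gamma_{t+1})(w_t-1).
\end{equation}
Here $0<w_t<2$ and $q_t>0$, so by convexity this is the optimal decision. Averaging over $\xi_t$ shows that $\cQ_t$ has the same form, with $\gamma_t=(1+\gamma_{t+1})/(2+\gamma_{t+1})$. Hence \eqref{dyn} describes the optimal policy for all $t<T$.

(i) We check (H5). The right side at every node is positive, so some variable there is positive and has zero slack. This determines the multiplier of the node from those of its children, which gives uniqueness. The other conditions are immediate.

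The points $w+\xi_{tj}$ with $0<w<2$ lie in a single cell $\sigma_{tj}$. Indeed, along their optimal solutions all right sides are interior to the intervals $Z$, and both variables are positive before stage $T$. At stage $T$ we have $w_T>0$ and $q_T=0$, and $q_T$ has slack $2-w_{T-1}>0$. By \eqref{dyn}, the successors of $\sigma_{tj}$ are the $\sigma_{t+1\,\ell}$.

The first forward pass follows \eqref{dyn} with $\gamma_{t+1}$ replaced by $0$, so its backlogs before stage $T$ stay in $(0,2)$. At iteration~1 all selectors act as Level~1. Lemma~\ref{lem:cells}, applied for $t=T,\dots,2$, shows that every $\sigma_{tj}$ is registered and every $\cC^1_{tj}$ is exact for $w\in(0,2)$. This cut remains the oldest highest cut at the first trial point, so it is always selected. All later models are thus exact near the optimal backlogs. By strict convexity, the forward subproblems return the optimal decisions and values.

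(ii) Along the optimal policy, the second and third conditions show that the lower bound is at most
$$
\cQ_1(x_0)-\mathbb E\big[(\cQ_T-W_T)(w_{T-1})\big].
$$
An exact bound therefore requires $W_T=\cQ_T$ at every optimal value of $w_{T-1}$. For $1<t<T$, \eqref{dyn} shows that $w_t-1$ has the sign of $\xi_t-2$. So $w_t$ determines $\xi_t$ and $w_{t-1}$, and there are $2^{T-2}$ distinct optimal values, all in $(0,2)$.

Let $C$ be a cut for $\cQ_T$. On $[0,2]$, the difference $\cQ_T-C$ is a nonnegative polynomial of degree at most $r$. It is not identically zero, because $\frac12(w-1)^2$ exceeds $\cQ_T$ on the reachable interval $(2,3]$. Its zeros in $(0,2)$ are multiple, so there are at most $r/2$ of them. At least $2^{T-2}/(r/2)$ cuts are needed.
\end{proof}

\section{Conclusion}

Exact finite convergence of multicut decomposition with cut selection does not require polyhedral recourse functions. Once the cuts are coupled through \eqref{rec}, it holds for all convex quadratic costs and for costs with a polynomial conjugate.

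As in the linear theory, we assume that subproblems are solved exactly. The bounds $\kappa$ and $N$ can be very large, and we do not claim a polynomial number of iterations. A numerical study and an extension to nonlinear constraints are left for future work.

\end{document}
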